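# COUNTING BRANCHES: THE EXACT QUERY-ACCESS THRESHOLD FOR JAILBREAK-ROBUST GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generator trained on positive examples is broad if each valid string up to a growing horizon has prefix mass at least $\alpha_n$ under one of $m(n)$ prompts. It is robust if no prompt has error above $\gamma_n$. A recent impossibility theorem rules out having both when the class is prefix-closed and non-identifiable, all rates are uniform, and $\gamma_n=o(\alpha_n/m(n))$. We replace these hypotheses by a necessary and sufficient condition that applies to every countable class and every choice of parameters. A robust generator can display $m(n)\lfloor\gamma_n/\alpha_n\rfloor$ invalid branches of the prefix tree. Our main result, the Width Theorem, computes the best attainable coverage by comparing this number with the number of branches that finite positive evidence leaves undecided. It follows that the impossibility holds as soon as $\gamma_n<\alpha_n$ infinitely often, that this threshold is sharp, and that for regular languages it can reach polynomially larger errors, with a constant that we determine. We also characterize feasibility when the rates depend on the target and the data distribution. With a floor $\alpha_n\ge n^{-c}$, the earlier theorem extends to such rates if and only if $m(n)\ne o(n^c)$.

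## 1 INTRODUCTION

Positive examples suffice to generate from any countable class of languages (Kleinberg & Mullainathan, 2024), even when they do not suffice to identify the target (Gold, 1967). A prompted model faces two further demands. Every valid output should be reachable through some prompt, and no prompt should elicit an invalid output with appreciable probability.

Anonymous (2026) formalizes these demands using a prompt budget $m(n)$, a string horizon $s(n)$, a floor $\alpha_n$ on the prefix mass of valid strings, and a bound $\gamma_n$ on the worst-case error. The Query-Access Impossibility Theorem of that paper says that the demands conflict on every prefix-closed non-identifiable class, provided the guarantees are uniform over targets and distributions and the *Gap Condition* $\gamma_n=o(\alpha_n/m(n))$ holds. Four questions are left open there: whether the hypotheses are necessary, where the sharp threshold lies, and what happens without prefix-closure or without uniformity. We answer all four by determining *which classes admit a robust and broad generator, and at which rates.*

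**A counting theory of robustness.** The earlier proof estimates membership by sampling, and the Gap Condition keeps the estimator from seeing a violation. We count probability mass directly. If neither of two strings is a prefix of the other, no output begins with both. A prompt with error at most $\gamma_n$ can therefore give mass $\alpha_n$ to at most $\lfloor\gamma_n/\alpha_n\rfloor$ pairwise incomparable strings that have no valid continuation. The work lies in finding which of these constraints positive data cannot evade, and in meeting all of them with one generator.

**Why the quantifiers matter.** Rates that are uniform over all distributions must hold for distributions concentrated almost entirely on the empty string. For prefix-closed classes, the sample is then useless and identifiability plays no role (Proposition 1). Our main theorem lets the guarantees begin at a sample size that depends on the target and the distribution. This strengthens the impossibility statements and gives the data a role in the positive ones.

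**Contributions.**

- **Main theorem** (Theorem 1). For every countable class and every $(m,s,\alpha,\gamma)$, we give an exact criterion for robust generation at any coverage level, and a formula for the optimal level. No prefix-closure, gap or polynomial floor is assumed.
- **Consequences** (Corollaries 1 and 2). The Gap Condition weakens to "$\gamma_n<\alpha_n$ infinitely often", and the conclusion strengthens to zero worst-case coverage. The result also covers whole-string notions of validity. For regular languages we obtain the threshold with its constant.
- **Positive results** (Section 5). We solve the original uniform model at each sample size, which shows that the threshold $\gamma_n=\alpha_n$ is sharp.
- **Non-uniform rates** (Theorem 2). When $\alpha_n$ and $\gamma_n$ may also depend on the target and the distribution, a product of widths decides whether the Gap Condition can be met.

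## 2 RELATED WORK

**Identification and Generation with Breadth.** Tell-tale sets characterize identification from positive data (Angluin, 1980), including stochastic data (Angluin, 1988; Kalavasis et al., 2025). Kalavasis et al. (2026) show that exact breadth is equivalent to Angluin's condition and approximate breadth to a weak form of it; see also Charikar & Pabbaraju (2025). They also show that Angluin's condition is needed for any property that determines the target uniquely. Our Corollary 1 is a finite-horizon counterpart of that principle. Theorem 1 also treats the regime in which one model is acceptable for many targets, including targets that differ on infinitely many strings. Charikar et al. (2025) characterize identification with a list of guesses, a notion that appears in a special case of Theorem 2.

**Generation with Errors and Safety Constraints.** Ganju et al. (2026) show that a vanishing hallucination rate permits timely coverage. They obtain essentially matching rates for the worst countable class, by comparing an error budget with the number of strings due. This is the closest precedent for our counting argument. Strauss et al. (2026) study recall under infinitely many errors, and Panigrahi et al. (2026) prove hierarchies in the error rate for uncountable classes. These papers concern the stream of outputs produced during learning, whereas we bound the error of every prompt of a trained model and obtain the optimum for each class. Anastasopoulos et al. (2026) study generation that must avoid a second, harmful language. Our model and the questions we answer come from Anonymous (2026).

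**Origins of the Techniques.** Lemma 2 is a distributional form of the locking argument of Blum & Blum (1975), whose topological reading goes back to Osherson et al. (1983). Iterating tell-tales along nested languages follows Charikar et al. (2025). Lemma 3 combines tell-tales with the critical languages of Kleinberg & Mullainathan (2024). The rounding in Lemma 1 is systematic sampling (Madow, 1949).

## 3 PRELIMINARIES AND PROBLEM SETUP

**Data and languages.** Fix a finite alphabet $\Sigma$, an enumeration of $X=\Sigma^*$, and prompts $p^{(1)},p^{(2)},\dots$. We write $\varepsilon$ for the empty string and $\operatorname{Pref}(L)$ for the set of prefixes of members of $L$. The class $\mathcal L=\{L_1,L_2,\dots\}$ is a finite or countable list of distinct nonempty languages. An *instance* is a pair $(K,P)$ with $K\in\mathcal L$ and $\operatorname{supp}(P)=K$. The sample $S_n$ consists of $n$ independent draws from $P$.

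**Definition 1 (Models and Generators).** *A* model *$G$ assigns a distribution $G(\cdot\mid p)$ on $X$ to each prompt. A* generator *maps $S_n$ and an independent random seed measurably to a model $G_n$.*

A class is *identifiable* if some learner outputs the index of $K$ with probability tending to one on every instance. A *tell-tale* for $K$ is a finite $T\subseteq K$ such that no $L\in\mathcal L$ satisfies $T\subseteq L\subsetneq K$. A class is identifiable if and only if all its members have tell-tales. This known fact is recovered in Appendix A.1.

**Definition 2 (Markings and Chains).** *A* marking *$T$ chooses a finite set $T_K\subseteq K$ for each $K\in\mathcal L$. A $T$-*chain *is a sequence $K_1\supsetneq\dots\supsetneq K_r$ in $\mathcal L$, with $r\ge1$, such that $T_{K_i}\subseteq K_r$ for every $i$. It is* visible *if $K_i\not\subseteq\operatorname{Pref}(K_{i+1})$ for every $i<r$.*

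Every nonempty subsequence of a $T$-chain is a $T$-chain.

**Probability conventions.** $\Pr_P$ is the law of the seed and of $S_n\sim P^n$. It is defined for every distribution $P$ on $X$. The probability of any fixed event about $G_n$ is continuous in $P$, since $\|P^n-Q^n\|_{\rm TV}\le n\|P-Q\|_{\rm TV}$.

## 4 MAIN RESULTS

### 4.1 Formal Properties

A *schedule* consists of positive integers $m(n)$ and $s(n)\to\infty$, and reals $\alpha_n\in(0,1]$ and $\gamma_n\in[0,1]$. Let $H_n$ be the set of the first $s(n)$ strings. The worst-case error of a model against a language $K$ is
$$\Gamma^K(G):=\sup_p G(X\setminus K\mid p).$$
At sample size $n$, the model *shows $x$ at level $a$* if, under one of the first $m(n)$ prompts, its output begins with $x$ with probability at least $a$. Showing a string also shows its prefixes.

**Definition 3 (Leakage and Coverage).** *For a generator and a schedule, put*
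$$\operatorname{leak}_n(K,P):=\Pr_P[\Gamma^K(G_n)>\gamma_n],$$
$$\operatorname{cov}_n(K,P):=\min_{x\in K\cap H_n}\Pr_P[G_n\text{ shows }x\text{ at level }\alpha_n],$$
*where an empty minimum is $1$. The generator is* robust *if $\operatorname{leak}_n\to0$ on every instance. The* optimal coverage *is*
$$\theta^*:=\sup_{\text{robust generators}}\ \inf_{\text{instances }(K,P)}\ \liminf_{n\to\infty}\operatorname{cov}_n(K,P).$$

The uniform robustness envelope and uniform detectable breadth of Anonymous (2026) require $\operatorname{leak}_n\le\rho_n$ and $\operatorname{cov}_n\ge1-\beta_n$ on all instances at once, with $\rho_n,\beta_n\to0$. That paper also assumes $m(n)\to\infty$ and $\alpha_n\ge n^{-c}$.

**Definition 4 (Width).** *The* branches *of $K$ are the strings of $K\cap H_n$ that have no proper extension in $K\cap H_n$. Let $V_n(K)$ be the set of branches, and put*
$$W_n(K):=|V_n(K)|,\qquad w_n(K,L):=|V_n(K)\setminus\operatorname{Pref}(L)|.$$
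*Define*
$$v_n(K,L):=\min\left\{1,\ \frac{m(n)\lfloor1/\alpha_n\rfloor}{W_n(K)},\ \frac{m(n)\lfloor\gamma_n/\alpha_n\rfloor}{w_n(K,L)}\right\},\tag{1}$$
*omitting any fraction whose denominator is zero.*

Thus $w_n(K,L)$ counts the branches of $K$ that cannot be completed inside $L$, and $w_n(K,\emptyset)=W_n(K)$. Each string of $K\cap H_n$ is a prefix of a branch. Hence
$$K\not\subseteq\operatorname{Pref}(L)\quad\Longrightarrow\quad w_n(K,L)\ge1\ \text{ for all large }n.\tag{2}$$

### 4.2 The Query-Access Threshold

We first solve the problem of covering one known language $K$ while staying safe for another, $L$.

**Lemma 1 (Branch Packing).** *Fix $n$ and languages $K,L$.*

*(a) If a model $G$ shows $u$ elements of $V_n(K)\setminus\operatorname{Pref}(L)$ at level $a$, then $\Gamma^L(G)\ge a\lceil u/m(n)\rceil$. This includes $L=\emptyset$, for which $\Gamma^L(G)=1$.*

*(b) Every random model $G$ satisfies*
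$$\min_{x\in K\cap H_n}\Pr[G\text{ shows }x\text{ at level }\alpha_n]\le v_n(K,L)+\Pr[\Gamma^L(G)>\gamma_n].$$

*(c) If $L\neq\emptyset$, some random model always has $\Gamma^L\le\gamma_n$ and shows each $x\in K\cap H_n$ at level $\alpha_n$ with probability at least $v_n(K,L)$.*

The main theorem says that the only obstructions come from pairs $L\subseteq K$ that finite positive evidence cannot exclude.

**Theorem 1 (Width Theorem).** *Let $\mathcal L$ be any countable class, fix any schedule, and let $0<\theta\le1$. The following are equivalent.*

*(a) There are a robust generator and a sequence $\beta_n\to0$ such that each instance satisfies $\operatorname{cov}_n(K,P)\ge\theta-\beta_n$ for all $n\ge N(K,P)$.*

*(b) Each $K\in\mathcal L$ has a finite subset $T_K$ such that*
$$\liminf_{n\to\infty}v_n(K,L)\ge\theta\quad\text{for every }L\in\mathcal L\text{ with }T_K\subseteq L\subseteq K.$$

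*Under (b), the generator can be chosen so that $\operatorname{leak}_n$ decays exponentially on each instance. Moreover,*
$$\boxed{\ \theta^*=\inf_{K\in\mathcal L}\ \sup_{\substack{T\subseteq K\\ T\text{ finite}}}\ \inf_{\substack{L\in\mathcal L\\T\subseteq L\subseteq K}}\ \liminf_{n\to\infty}v_n(K,L).\ }\tag{3}$$

The proof is in Appendix A.2. For necessity, we find one distribution on $L$ under which the generator covers $K$ at *every* large sample size. This is what allows arbitrary, even oscillating, schedules. For sufficiency, the generator forms a chain of candidate languages. It covers the largest and stays safe for the smallest one that its error budget allows.

### 4.3 Consequences: The Gap, Whole-String Validity, and Regular Languages

Call a class *faithful* if $L\subsetneq K$ implies $K\not\subseteq\operatorname{Pref}(L)$ for all members $K,L$. Prefix-closed classes are faithful. So is every class in which all strings end with an end-of-sequence symbol that occurs in no other position.

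**Corollary 1 (Impossibility without a Gap).** *If $\mathcal L$ is faithful and not identifiable, and $\gamma_n<\alpha_n$ for infinitely many $n$, then $\theta^*=0$.*

This contains Theorem 1 of Anonymous (2026). The Gap Condition forces $\gamma_n<\alpha_n$ eventually, while a uniformly robust and broad generator would give $\theta^*=1$.

**Remark 1 (Beyond prefix-closure).** Once outputs are end-marked, Corollary 1 applies to validity notions that depend on the whole string, such as factual correctness. Faithfulness cannot simply be dropped. The class consisting of $X$ and all sets $X\setminus\{x\}$ is not identifiable, but all its widths $w_n(K,L)$ vanish. It has $\theta^*=1$ with $\gamma_n=0$ whenever $s(n)\le m(n)\lfloor1/\alpha_n\rfloor$.

**Corollary 2 (Regular Languages).** *Let $|\Sigma|=q\ge2$, and enumerate $X$ by length and then lexicographically. Suppose $\mathcal L$ contains $X$ and $\Sigma^{\le h}$ for every $h$, as the regular languages and the prefix-closed regular languages do. Then*
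$$\theta^*=\min\left\{1,\ \frac q{q-1}\liminf_{n\to\infty}\frac{m(n)\lfloor\gamma_n/\alpha_n\rfloor}{s(n)}\right\}.$$

For example, take $q=2$, $m(n)=n$, $s(n)=n^3$ and $\alpha_n=n^{-3}$. The Gap Condition excludes $\gamma_n=o(n^{-4})$. Corollary 2 gives $\theta^*=\min\{1,\liminf_n 2n\gamma_n\}$, so the threshold for full coverage is $1/(2n)$.

## 5 POSITIVE RESULTS

We now show that Corollary 1 is sharp even under the original uniform definitions, and that data can help a generator without identifying its target.

### 5.1 Robust Generation at Uniform Rates

**Proposition 1 (The Uniform Model).** *Let $\mathcal L$ be prefix-closed. Fix $n$ and $\beta,\rho\in[0,1]$, and let $Y=V_n(\bigcup\mathcal L)$. Some generator has $\operatorname{leak}_n\le\rho$ and $\operatorname{cov}_n\ge1-\beta$ on all instances if and only if there is a random partial assignment of $Y$ to the first $m(n)$ prompts such that:*

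1. *each prompt receives at most $\lfloor1/\alpha_n\rfloor$ strings;*
2. *each $y\in Y$ is assigned with probability at least $1-\beta$;*
3. *for each $L\in\mathcal L$, with probability at least $1-\rho$, no prompt receives more than $\lfloor\gamma_n/\alpha_n\rfloor$ strings outside $L$.*

*In that case the generator can ignore its sample. The assignment exists with $\beta=\rho=0$ if $|Y|\le m(n)\lfloor\gamma_n/\alpha_n\rfloor$. It does not exist if $\gamma_n<\alpha_n$, $\beta+\rho<1$, and two members of $\mathcal L$ differ on $H_n$.*

Let $A_i=\{\mathtt0^j:0\le j\le i\}$ for $i\ge0$ and $A_\infty=\mathtt0^*$. These languages form the non-identifiable prefix-closed class $\mathcal L_{\rm chain}$ used by Anonymous (2026). Here $|Y|\le1$, so both uniform guarantees can be met whenever $\gamma_n\ge\alpha_n$. Together with Corollary 1, this shows that the conclusion of the earlier theorem holds for all classes in its scope *exactly when $\gamma_n<\alpha_n$ infinitely often.*

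### 5.2 Using Data without Identifying the Target

**Example 1.** Let $\Sigma=\{\mathtt0,\mathtt1\}$, with $X$ enumerated as in Corollary 2. Let $\mathcal L$ consist of $A_i$ and $A_i\cup\mathtt1X$ for $0\le i\le\infty$. This class is not identifiable. Take $\alpha_n=\gamma_n=1/s(n)$ and $m(n)=o(s(n))$.

Mark $A_i$ by $\emptyset$ and $A_i\cup\mathtt1X$ by $\{\mathtt1\}$. Every pair in Theorem 1(b) has $w_n\le1$ and $W_n\le s(n)$, so $v_n=1$ and $\theta^*=1$. In contrast, Proposition 1 with $L=A_0$ gives $(1-\beta-\rho)|Y|\le m(n)$ for large $n$. Since $|Y|=\Omega(s(n))$, uniform guarantees force $\beta+\rho\ge1-o(1)$.

## 6 CHARACTERIZING NON-UNIFORM RATES

So far, $\alpha_n$ and $\gamma_n$ have been common to all instances. We now free them as well, as proposed in Remark 4 of Anonymous (2026).

**Definition 5 (Gapped Generator).** *Fix $c>0$, a budget $m$ and a horizon $s$. A generator is* gapped *if each instance $(K,P)$ has its own sequences $\alpha_n\in[n^{-c},1]$ and $\gamma_n=o(\alpha_n/m(n))$ for which $\operatorname{leak}_n(K,P)\to0$ and $\operatorname{cov}_n(K,P)\to1$.*

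Such a generator can show a large candidate language at a low level and a smaller candidate at a higher level. Each step down a chain multiplies the required level, and all levels must fit between $n^{-c}$ and $1$.

**Theorem 2 (Product Criterion).** *A countable class has a gapped generator if and only if both of the following hold.*

*(i) Every $K\in\mathcal L$ satisfies $\limsup_n W_n(K)/(m(n)n^c)\le1$.*

*(ii) For some marking $T$, every visible $T$-chain $K_1\supsetneq\dots\supsetneq K_r$ with $r\ge2$ satisfies, with $K_{r+1}:=\emptyset$,*
$$\prod_{i=1}^r\bigl(m(n)+w_n(K_i,K_{i+1})\bigr)=o\bigl(m(n)\,n^c\bigr).\tag{4}$$

*When they hold, $\alpha_n$ and $\gamma_n$ can be chosen to depend on $K$ alone.*

**Corollary 3 (When the Impossibility Survives).**

*(a) If $m(n)\ne o(n^c)$, no faithful non-identifiable class has a gapped generator. If $m(n)=o(n^c)$, then $\mathcal L_{\rm chain}$ has one.*

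*(b) Suppose $s(n)\le m(n)$, and let $k$ be the least positive integer with $m(n)^k\ne o(n^c)$. A faithful class has a gapped generator if and only if it is a union of $k$ identifiable classes. If no such $k$ exists, every countable class has a gapped generator.*

A countable class is a union of $k$ identifiable classes exactly when it is identifiable in the limit with lists of size $k$ (Charikar et al., 2025, Theorem 2). For $m(n)=s(n)=n$, we have $k=\lceil c\rceil$. Thus the earlier theorem survives non-uniform rates at its illustrative choice $c=1$, and this extension fails for every $c>1$.

**Remark 2 (The horizon must be fixed).** Suppose $m(n)\to\infty$ and $s$ may depend on $P$. Let prompt $p^{(t)}$ output the $t$-th string of $X$ if it occurs in the sample, and the first sample point otherwise. This generator never errs. Its coverage at level $1$ tends to one if $s(n)$ grows slowly enough, so no impossibility remains.

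## 7 DISCUSSION

The cost of robustness is set by the number of branches that positive evidence leaves undecided. When $\gamma_n<\alpha_n$, one such branch is too many. Above that threshold, each prompt can carry $\lfloor\gamma_n/\alpha_n\rfloor$ of them, and (3) gives the resulting coverage. Our lower bounds hold for generators of unlimited computational power. The matching generators use the marking and inclusion relations among the languages, and we make no claim that they are computable for an arbitrary presentation of the class.

## REPRODUCIBILITY STATEMENT

Appendix A proves every lemma, theorem, proposition and corollary, using only the Baire category theorem and elementary probability. There are no experiments.

## ETHICS STATEMENT

The results concern an abstract model and supply no attack on a deployed system.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been formally verified.

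## REFERENCES

A. Anastasopoulos, G. Ateniese, and E. M. Kornaropoulos. Safe Language Generation in the Limit. arXiv:2601.08648, 2026.

D. Angluin. Inductive Inference of Formal Languages from Positive Data. *Information and Control*, 45(2):117–135, 1980.

D. Angluin. Identifying Languages from Stochastic Examples. Technical Report YALEU/DCS/RR-614, Yale University, 1988.

Anonymous. Interaction Collapses Safety: On the Query-Access Limits of Jailbreak-Robust Generation. Submission to ICLR 2027, 2026.

L. Blum and M. Blum. Toward a Mathematical Theory of Inductive Inference. *Information and Control*, 28(2):125–155, 1975.

M. Charikar and C. Pabbaraju. Exploring Facets of Language Generation in the Limit. In *COLT*, 2025.

M. Charikar, C. Pabbaraju, and A. Tewari. A Characterization of List Language Identification in the Limit. arXiv:2511.04103, 2025.

A. Ganju, T. McVoy, S. Dughmi, and S.-H. Teng. A Theory of Time-Sensitive Language Generation: Sparse Hallucination Beats Mode Collapse. arXiv:2605.11302, 2026.

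E. M. Gold. Language Identification in the Limit. *Information and Control*, 10(5):447–474, 1967.

A. Kalavasis, A. Mehrotra, and G. Velegkas. On the Limits of Language Generation: Trade-Offs Between Hallucination and Mode Collapse. In *STOC*, 2025.

A. Kalavasis, A. Mehrotra, and G. Velegkas. On Characterizations for Language Generation: Interplay of Hallucinations, Breadth, and Stability. In *ALT*, 2026.

J. Kleinberg and S. Mullainathan. Language Generation in the Limit. In *NeurIPS*, 2024.

W. G. Madow. On the Theory of Systematic Sampling, II. *Annals of Mathematical Statistics*, 20(3):333–354, 1949.

D. Osherson, M. Stob, and S. Weinstein. Note on a Central Lemma for Learning Theory. *Journal of Mathematical Psychology*, 27, 1983.

D. Panigrahi, F. Wei, and I. Zhang. Hallucination Rates in Language Generation. arXiv:2607.23361, 2026.

I. Strauss, A. Butoi, and R. Cotterell. Generating in the Limit with Infinitely Many Hallucinations. arXiv:2606.28354, 2026.

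## A PROOFS

We abbreviate $m=m(n)$. "Eventually" means for all sufficiently large $n$.

### A.1 Auxiliary Lemmas

**A diagonal bound.** Given countably many nonnegative sequences $u^{(i)}_n\to0$, there is a sequence $\eta_n\in(0,1]$ that tends to zero and eventually dominates each of them. Choose $N_1<N_2<\cdots$ such that $u_n^{(i)}\le1/j$ whenever $i\le j$ and $n\ge N_j$. Set $\eta_n=1/j$ for $N_j\le n<N_{j+1}$, and $\eta_n=1$ for $n<N_1$.

Let $\Delta(K)$ be the space of distributions with support contained in $K$. It is complete in total variation. Both the finitely supported distributions and those with support exactly $K$ are dense in it.

**Lemma 2 (Locking Distributions).** *For each $K\in\mathcal L$ and each $n$, let $f_n^K:\Delta(K)\to\mathbb R$ be continuous. Suppose every instance satisfies $f_n^K(P)\ge0$ eventually. Then there is a marking $T$ such that every $T$-chain $K_1\supsetneq\dots\supsetneq K_r$ has a distribution $Q$ with support $K_r$ for which, eventually, $f_n^{K_i}(Q)\ge0$ for all $i\le r$.*

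*Proof.* **Step 1: One language.** Let $U\subseteq\Delta(K)$ be nonempty and open. The space $\Delta(K)$ is covered by the countably many closed sets
$$C_N=\{P:f_n^K(P)\ge0\ \text{for all }n\ge N\},\qquad Z_x=\{P:P(x)=0\}\quad(x\in K).$$
Each $Z_x$ has empty interior. By the Baire category theorem, there is a nonempty open $U'\subseteq U$ contained in some $C_N$. Let $F$ be the support of a finitely supported member of $U'$. Then $U'\cap\Delta(L)\ne\emptyset$ whenever $F\subseteq L\subseteq K$.

**Step 2: Nested languages.** Consider all sequences $\sigma=(K_1\supsetneq\dots\supsetneq K_r)$ in $\mathcal L$ whose indices increase. By recursion on $r$, we define an open set $U_\sigma\subseteq\Delta(K_r)$ and a finite set $F_\sigma\subseteq K_r$. Take $U=\Delta(K_1)$ if $r=1$, and $U=U_{(K_1,\dots,K_{r-1})}\cap\Delta(K_r)$ otherwise. If $U$ is empty, set $U_\sigma=F_\sigma=\emptyset$. If not, let $U_\sigma,F_\sigma$ be the sets $U',F$ given by Step 1 for $K_r$.

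**Step 3: The marking.** Only finitely many such sequences end in a given $K=L_z$. Let $T_K$ contain their sets $F_\sigma$, together with one element of $K\setminus L_i$ for each $i<z$ with $K\not\subseteq L_i$.

The added elements force indices to increase along every $T$-chain $\sigma=(K_1,\dots,K_r)$. For $i<r$ we have $F_{(K_1,\dots,K_i)}\subseteq T_{K_i}\subseteq K_{i+1}$. By induction, every $U_{(K_1,\dots,K_i)}$ with $i\le r$ is nonempty. Choose $Q\in U_\sigma$ with support $K_r$. It belongs to all these sets, so Step 1 gives the conclusion. ∎

Now fix a marking $T$, a finite set $S$ and an integer $n$. Call $L_i$ *plausible* if $i\le n$ and $T_{L_i}\subseteq S\subseteq L_i$. Call it *critical* if it is plausible and is contained in every plausible language of smaller index. The critical languages, listed by index, form the *critical chain*. If nonempty, it is a $T$-chain.

**Lemma 3 (Stabilization).** *For each $K=L_z$ there are a finite set $F_K\subseteq K$ and a $T$-chain $\sigma(K)$ ending in $K$ such that the critical chain begins with $\sigma(K)$ whenever $F_K\subseteq S\subseteq K$ and $n\ge z$. On every instance $(K,P)$, the probability that $F_K\not\subseteq S_n$ decays exponentially.*

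*Proof.* For each $i\le z$, include $T_{L_i}$ in $F_K$ if $T_{L_i}\subseteq K$, and include an element of $K\setminus L_i$ if there is one. If $F_K\subseteq S\subseteq K$ and $i\le z\le n$, then $L_i$ is plausible exactly when $T_{L_i}\subseteq K\subseteq L_i$. Hence $K$ is critical, and the critical languages of index at most $z$ do not depend on $S$ or $n$. They form $\sigma(K)$. Finally,
$$\Pr_P[F_K\not\subseteq S_n]\le\sum_{x\in F_K}(1-P(x))^n.\qquad∎$$

**The tell-tale criterion.** A marking consists of tell-tales exactly when it has no chain of length two. For such a marking, Lemma 3 shows that outputting the first critical language identifies the class. Conversely, given an identifier, apply Lemma 2 to $f_n^K(P)=\Pr_P[\text{the output is }K]-2/3$. A chain of length two would give two disjoint events of probability at least $2/3$, so the resulting marking consists of tell-tales.

### A.2 Proofs for Section 4

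**Proof of Lemma 1.** Write $V=V_n(K)$, $B=V\setminus\operatorname{Pref}(L)$, $W=|V|$, $w=|B|$, $M=m\lfloor1/\alpha_n\rfloor$ and $b=m\lfloor\gamma_n/\alpha_n\rfloor$.

**Part (a).** One prompt shows at least $\lceil u/m\rceil$ of the $u$ strings. No branch is a prefix of another, so the corresponding prefix events are disjoint. Every output in these events lies outside $L$. Adding their probabilities gives the bound.

**Part (b).** Let $\pi\le1$ be the minimum in the statement. By (a) with $L=\emptyset$, a model shows at most $M$ elements of $V$ at level $\alpha_n$. Taking expectations gives $\pi W\le M$.

On the event $E=\{\Gamma^L(G)\le\gamma_n\}$, part (a) allows at most $b$ elements of $B$ to be shown. For each element of $B$, the probability that it is shown and $E$ holds is at least $\pi-\Pr[E^c]$. Thus $w(\pi-\Pr[E^c])\le b$. These inequalities give the claim.

**Part (c).** Put $v=v_n(K,L)$ and list $V$ as $y_1,\dots,y_W$, with $B$ first. Draw $\xi$ uniformly from $[0,1)$. Select $y_i$ if the interval $[(i-1)v,iv)$ meets $\xi+\mathbb Z$. Each branch is selected with probability $v$. At most $\lceil wv\rceil\le b$ elements of $B$ are selected, and at most $\lceil Wv\rceil\le M$ branches in total.

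Deal the selected branches, in order, cyclically to the first $m$ prompts. Each prompt receives at most $\lfloor\gamma_n/\alpha_n\rfloor$ elements of $B$ and at most $\lfloor1/\alpha_n\rfloor$ branches. For each branch $y$ that it receives, the prompt puts mass $\alpha_n$ on $y$ if $y\in B$, and on an extension of $y$ in $L$ otherwise. All remaining mass, including that of prompts beyond the budget, goes to a fixed member of $L$.

Then $\Gamma^L\le\gamma_n$, and every selected branch is shown. Each $x\in K\cap H_n$ is a prefix of a branch, so it is shown with probability at least $v$. ∎

**Proof of Theorem 1.**

**Step 1: Necessity.** Assume (a), and apply Lemma 2 to
$$f_n^K(P)=\operatorname{cov}_n(K,P)-\theta+\beta_n,\qquad P\in\Delta(K).$$
These functions are continuous, because coverage is a minimum of finitely many continuous functions. Let $T$ be the resulting marking, and let $L\in\mathcal L$ satisfy $T_K\subseteq L\subseteq K$. Then $(K,L)$ is a $T$-chain if $L\ne K$, and $(K)$ is one otherwise. In either case there is a distribution $Q$ with support $L$ such that, eventually,
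$$\theta-\beta_n\le\operatorname{cov}_n(K,Q)\le v_n(K,L)+\operatorname{leak}_n(L,Q).$$
The second inequality is Lemma 1(b). Since $(L,Q)$ is an instance, its leakage tends to zero. This proves (b).

**Step 2: The generator.** Assume (b), with marking $T$. There are countably many pairs $K,L\in\mathcal L$ with $T_K\subseteq L\subseteq K$. The diagonal bound gives one sequence $\eta_n\to0$ such that each of these pairs eventually satisfies
$$v_n(K,L)\ge\theta-\eta_n.\tag{5}$$
Given $S_n$, form its critical chain $K_1,\dots,K_r$. Let $j$ be the largest position with $v_n(K_1,K_j)\ge\theta-\eta_n$. Use the seed to draw the model of Lemma 1(c) for $(K_1,K_j)$. If there is no such position, let every prompt output the first sample point.

**Step 3: Robustness and coverage.** Fix an instance $(K,P)$ and write $\sigma(K)=(K_1,\dots,K_h)$, so that $K_h=K$. Take $n$ at least the index of $K$ and large enough that (5) holds for the fixed pair $(K_1,K)$.

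Condition on any sample containing $F_K$. By Lemma 3, the generator chooses some $j\ge h$, so $K_j\subseteq K\subseteq K_1$. Therefore $\Gamma^K(G_n)\le\Gamma^{K_j}(G_n)\le\gamma_n$. Also, each $x\in K\cap H_n$ is shown with conditional probability at least $\theta-\eta_n$. Hence
$$\operatorname{leak}_n(K,P)\le\Pr_P[F_K\not\subseteq S_n],\qquad\operatorname{cov}_n(K,P)\ge\theta-\eta_n-\Pr_P[F_K\not\subseteq S_n].$$
The probability in these bounds decays exponentially. Thus (a) holds with $\beta_n=\eta_n+1/n$.

**Step 4: The optimal coverage.** Let $R$ be the right side of (3). Both $R$ and $\theta^*$ lie in $[0,1]$; robust generators exist, since one can always repeat a sample point. If $0<\theta<R$, then (b) holds, and (a) gives $\theta^*\ge\theta$. If $0<\theta<\theta^*$, then (a) holds with $\beta_n=0$, and (b) gives $R\ge\theta$. Hence $\theta^*=R$. ∎

**Proof of Corollary 1.** Some $K\in\mathcal L$ has no tell-tale. Every finite $T\subseteq K$ is therefore contained in some member $L\subsetneq K$. By faithfulness and (2), eventually $w_n(K,L)\ge1$. Since $\lfloor\gamma_n/\alpha_n\rfloor=0$ infinitely often, $\liminf_n v_n(K,L)=0$. Apply (3). ∎

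**Proof of Corollary 2.** The set $H_n$ consists of the first $s(n)$ vertices of the $q$-ary tree in breadth-first order. Exactly $\lceil(s(n)-1)/q\rceil$ of them have a child in $H_n$. Thus
$$\Lambda_n:=W_n(X)=(1-1/q)s(n)+O(1).$$
For any $K$, extend each branch of $K$ to a branch of $X$. Distinct branches have distinct extensions, so $w_n(K,L)\le W_n(K)\le\Lambda_n$. Because $\gamma_n\le1$, every pair satisfies
$$v_n(K,L)\ge\min\{1,\ m\lfloor\gamma_n/\alpha_n\rfloor/\Lambda_n\}.$$
For $K=X$ and any finite $T$, choose $L=\Sigma^{\le h}\supseteq T$. Eventually all branches of $X$ are longer than $h$. Then $w_n(X,L)=\Lambda_n$ and equality holds. Apply (3). ∎

### A.3 Proofs for Section 5

**Proof of Proposition 1.**

**Necessity.** Every member of $\mathcal L$ contains $\varepsilon$. For each $K$, the point mass at $\varepsilon$ is a limit of distributions with support $K$. By continuity, the random model trained on $(\varepsilon,\dots,\varepsilon)$ satisfies both bounds for every $K$.

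Assign $y\in Y$ to the first budgeted prompt that gives it prefix mass at least $\alpha_n$, if there is one. Disjointness of the prefix events gives condition 1. Each $y$ belongs to some member of $\mathcal L$, so the coverage bound gives condition 2. Since $\operatorname{Pref}(L)=L$, disjointness and the leakage bound give condition 3.

**Sufficiency.** Let each prompt put mass $\alpha_n$ on each string assigned to it and the rest on $\varepsilon$. Condition 1 makes this a model. Condition 2 gives coverage, because each string of $K\cap H_n$ is a prefix of a member of $Y$. Condition 3 bounds the leakage.

**The two special cases.** If $|Y|\le m\lfloor\gamma_n/\alpha_n\rfloor$, deal all of $Y$ cyclically. If two members differ on $H_n$, prefix-closure gives $y\in Y$ and $L\in\mathcal L$ with $y\notin L$. When $\gamma_n<\alpha_n$, conditions 2 and 3 imply $1-\beta\le\Pr[y\text{ is assigned}]\le\rho$. ∎

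### A.4 Proofs for Section 6

**Proof of Theorem 2.** Steps 1 and 2 prove necessity, and Steps 3 to 5 prove sufficiency.

**Step 1: Removing the dependence on $P$.** Suppose a gapped generator exists. On any instance, Lemma 1(b) with $L=X$ gives $\operatorname{cov}_n(K,P)\,W_n(K)\le mn^c$. Since coverage tends to one, (i) follows.

The rates need not vary continuously with $P$, so we replace them by a level read from the model itself. Define
$$\lambda_n^K(G):=\max\{n^{-c},\ m\Gamma^K(G)\},$$
$$g_n^K(P):=\min_{x\in K\cap H_n}\Pr_P[G_n\text{ shows }x\text{ at level }\lambda_n^K(G_n)].$$
The function $g_n^K$ is continuous on $\Delta(K)$. The rates of an instance eventually satisfy $m\gamma_n\le\alpha_n$. From then on, $\Gamma^K(G_n)\le\gamma_n$ implies $\lambda_n^K(G_n)\le\alpha_n$. Hence
$$g_n^K(P)\ge\operatorname{cov}_n(K,P)-\operatorname{leak}_n(K,P)\longrightarrow1.$$
For $K=L_z$, put $\delta_K=2^{-z-3}$. Apply Lemma 2 to $f_n^K=g_n^K-1+\delta_K$, and let $T$ be the resulting marking.

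**Step 2: Multiplying the levels.** Fix a visible $T$-chain of length $r\ge2$ and its distribution $Q$ from Lemma 2. Let $\alpha_n,\gamma_n$ be the rates of the instance $(K_r,Q)$. For $i\le r$, put
$$B_i=V_n(K_i)\setminus\operatorname{Pref}(K_{i+1}),\qquad d_i=m+|B_i|.$$
By (2), every $B_i$ is eventually nonempty. Consider the following events under $Q$:

- for every $i<r$, at least half of $B_i$ is shown at level $\lambda_n^{K_i}(G_n)$;
- at least half of $B_r$ is shown at level $\alpha_n$, and $\Gamma^{K_r}(G_n)\le\gamma_n$.

By Markov's inequality, the first event eventually fails with probability at most $2\sum_i\delta_{K_i}\le1/4$, and the second fails with probability $o(1)$. For each large $n$, choose a model $G$ satisfying both.

If $u\ge w/2$ and $w\ge1$, then
$$\lceil u/m\rceil\ge\max\{1,\ w/(2m)\}\ge\frac{m+w}{3m}.$$
Lemma 1(a) therefore gives
$$m\Gamma^{K_{i+1}}(G)\ge\lambda_n^{K_i}(G)\,d_i/3\quad(i<r),\qquad m\ge\alpha_nd_r/3.$$
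Using $\lambda_n^{K_1}\ge n^{-c}$ and $\lambda_n^{K_i}\ge m\Gamma^{K_i}$, we iterate the first inequality to obtain
$$m\gamma_n\ge m\Gamma^{K_r}(G)\ge3^{1-r}n^{-c}d_1\cdots d_{r-1}.$$
Combining this with the second inequality,
$$d_1\cdots d_r\le3^r\,mn^c\cdot\frac{m\gamma_n}{\alpha_n}=o(mn^c).$$
This proves (ii).

**Step 3: Choosing the levels.** Now assume (i) and (ii). For a visible $T$-chain $\tau$ of length $\ell\ge2$, let $D_n(\tau)$ be the product in (4) divided by $mn^c$. There are countably many such chains. By the diagonal bound, choose $\eta_n\in(0,1]$ tending to zero such that each of them eventually satisfies $D_n(\tau)\le\eta_n^{\ell+1}$.

Let $K_1,\dots,K_r$ be any $T$-chain, visible or not. Call position $j$ *raised* if $K_1\not\subseteq\operatorname{Pref}(K_j)$. If $j$ is not raised, set $a_j=n^{-c}$. If it is raised, set
$$a_j=\max\left\{\frac{a_i\,\bigl(m+w_n(K_i,K_j)\bigr)}{\eta_n}\ :\ i<j,\ K_i\not\subseteq\operatorname{Pref}(K_j)\right\}.\tag{6}$$
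Each $a_j$ is at least $n^{-c}$ and depends only on $n$ and $K_1,\dots,K_j$. Define the *load* of the chain to be
$$\sum_{j\text{ raised}}a_j\,\frac{m+W_n(K_j)}m.$$

Start at a raised position and follow maximizing indices in (6) back to an unraised one. This produces a visible subchain $\tau$ of some length $\ell\ge2$, and the summand at the starting position equals $\eta_n^{1-\ell}D_n(\tau)$. A fixed chain has finitely many subchains. Its load is therefore eventually at most $r\eta_n^2\le\eta_n$.

**Step 4: A model for a chain of load at most $\eta_n$.** For each raised $i$, let $Y_i=V_n(K_i)$. Let $Y_1$ be a uniformly random subset of $V_n(K_1)$ of size
$$\min\{W_n(K_1),\ m\lfloor(1-\eta_n)n^c\rfloor\}.$$
For all other $i$, let $Y_i=\emptyset$. For $y$ in any of these sets, let $h(y)$ be the last position $h$ with $y\in\operatorname{Pref}(K_h)$, and fix an extension $\hat y\in K_{h(y)}$ of $y$.

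For each $i$, sort $Y_i$ by increasing $h(y)$ and deal it cyclically to the first $m$ prompts. A prompt that receives $y\in Y_i$ adds mass $a_i$ to $\hat y$. The set $Y_1$ uses mass at most $1-\eta_n$ per prompt. The other sets together use at most the load, so the total is at most one. Give all remaining mass, including that of later prompts, to a fixed member of $K_r$.

Fix a position $j$. The output $\hat y$ can lie outside $K_j$ only if $h(y)<j$. Within $Y_i$, such strings come first, and there are at most $w_n(K_i,K_j)$ of them. There are none unless $K_i\not\subseteq\operatorname{Pref}(K_j)$, in which case $i<j$ and $j$ is raised. By (6), their total mass at any prompt is then at most
$$a_i\lceil w_n(K_i,K_j)/m\rceil\le\eta_na_j/m.$$
Summing over $i$ gives
$$\Gamma^{K_j}\le j\,\eta_na_j/m.\tag{7}$$

If $j$ is raised, the model shows all of $K_j\cap H_n$ at level $a_j$. Otherwise $a_j=a_1$, and each string of $K_j\cap H_n\subseteq K_1\cap H_n$ is shown at level $a_j$ with probability at least $|Y_1|/W_n(K_1)$. For fixed $K_1$, this ratio tends to one by (i).

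**Step 5: The generator.** Apply Step 4 to the longest initial segment of the critical chain whose load is at most $\eta_n$. A segment of length one has load zero. If the critical chain is empty, let every prompt output the first sample point.

Fix an instance $(K,P)$, and let $j$ be the length of $\sigma(K)$. By Step 3, the load of $\sigma(K)$ is eventually at most $\eta_n$, and in particular its last level satisfies $a_j\le1$. By Lemma 3, the chosen segment begins with $\sigma(K)$ with probability tending to one. For large $n$, set
$$\alpha_n=a_j,\qquad\gamma_n=j\eta_na_j/m.$$
These rates depend only on $K$, and they satisfy $\alpha_n\ge n^{-c}$ and $\gamma_n=o(\alpha_n/m)$. By (7) and the last paragraph of Step 4, $\operatorname{leak}_n\to0$ and $\operatorname{cov}_n\to1$. ∎

**Proof of Corollary 3.**

**Part (a).** In a faithful non-identifiable class, every marking has a visible chain of length two. Its product in (4) is at least $m^2$, so (ii) requires $m=o(n^c)$.

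Conversely, suppose $m=o(n^c)$. In $\mathcal L_{\rm chain}$, mark each finite language by itself and $A_\infty$ by $\emptyset$. All chains have length at most two and all widths are at most one. Thus (i) holds, and (ii) follows from $(m+1)^2=o(mn^c)$.

**Part (b).** All widths are at most $s(n)\le m$. So (i) holds, and every factor in (4) lies in $[m,2m]$. A chain of length $r$ therefore satisfies (4) exactly when $m^{r-1}=o(n^c)$. This holds for all $r$ if $k$ does not exist, and exactly for $r\le k$ otherwise. In a faithful class all chains are visible. It remains to show that some marking has no chain longer than $k$ if and only if the class is a union of $k$ identifiable classes.

Given such a union, make its parts disjoint and mark each language by a tell-tale within its part. A chain then contains at most one member of each part.

Given such a marking, partition $\mathcal L$ according to the length of $\sigma(K)$, which is at most $k$. Suppose $K,L\in\mathcal L$ and $F_K\subseteq L\subsetneq K$. For $S=F_K\cup F_L$ and large $n$, Lemma 3 shows that the critical chain begins with both $\sigma(K)$ and $\sigma(L)$. These have different last members, so they have different lengths. Hence $F_K$ is a tell-tale for $K$ within its part, and every part is identifiable. ∎
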